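# A Stable Kronecker Theorem for Balanced Hankel Tensors, with Sharp Order Factor Two for Multi-measurement Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankel tensor methods for multi-measurement spectral compressed sensing replace the condition that $s$ signals share $r$ exponentials by the condition that their Hankel tensor has multilinear rank $(r,r,r)$. This paper determines how stable that replacement is. We consider signals of odd length $n$, the balanced lifting, and exponentials whose damping may have either sign. For arbitrary data and $0<\varepsilon\le1$, we prove that $(2+\varepsilon)r$ shared exponentials approximate the Hankel tensor, in Frobenius norm, within a factor $O(\varepsilon^{-14})$ of the best unstructured approximation of multilinear rank $(r,r,r)$. The constant is independent of $n$, $s$ and $r$, and no separation, incoherence or conditioning is assumed. With $2r$ exponentials the factor is polynomial in $r$. The number two is sharp when $s$ is unrestricted: for every $s\ge2$ and $c<2-1/s$, there are undamped signals for which $cr$ exponentials lose a factor exponential in $r$. Thus the Adamyan–Arov–Krein theorem fails exponentially on finite windows, already for two measurement vectors. Consequently, the Hankel penalty used in tensor completion bounds the distance to spectrally sparse signals of order $(2+\varepsilon)r$, but can underestimate the distance to those of order $r$ exponentially.

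**Index Terms.** Multiple measurement vectors, spectral compressed sensing, Hankel tensor, structured low-rank approximation, Kronecker theorem.

## I. Introduction

This paper concerns the low-rank model behind spectral compressed sensing with multiple measurement vectors. A multi-measurement spectrally sparse signal of order $k$ consists of $s$ signals of length $n$ that share $k$ modes. Stacked as rows, they form the matrix

$$X=\sum_{j=0}^{k-1}b_j\,a_n(\lambda_j)^T\in\mathbb C^{s\times n},\qquad a_n(\lambda)=[1,\lambda,\dots,\lambda^{n-1}]^T,\tag{1}$$

where $b_j\in\mathbb C^s$ and $\lambda_j=e^{\imath2\pi f_j-\tau_j}$. We allow any real damping factor $\tau_j$.

Li, Zhang, Wu and Cui [1] recover such signals from partial observations with an algorithm named ScalHT. It lifts $X$ to the $n_1\times n_2\times s$ Hankel tensor

$$[\mathcal H(X)](i,j,l)=X(l,i+j),\qquad n_1+n_2=n+1.$$

A signal of order $r$ lifts to a tensor of multilinear rank at most $(r,r,r)$. ScalHT therefore searches among tensors of that rank and enforces the Hankel structure by a penalty. Related liftings appear in [2]–[4].

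Measured data are only approximately of low rank, and the iterates are only approximately Hankel. The model therefore needs a converse. *If a Hankel tensor is close to multilinear rank $(r,r,r)$, how many shared modes are needed to approximate it comparably well?* Kronecker's theorem suggests the answer $r$, and for infinitely long signals this is correct [5]–[7]. We show that on a finite window the worst-case answer is $2r$, to leading order.

### A. Contributions

Throughout, $n=2N-1$ and the lifting is balanced, that is, $n_1=n_2=N$. The main results are the following.

1) For every data matrix, $2r+k$ shared modes match the best unstructured rank-$r$ error up to a factor polynomial in $1+r/(k+1)$. This holds in the spectral norm of the mode-1 matricization and in the Frobenius norm (Theorem 1 and Corollary 1). The factor has no other dependence on $n$, $s$, $r$ or the data.

2) With $s\ge2$ measurement vectors and $cr$ modes, where $c<2-1/s$, the loss can be exponential in both $r$ and $n$ (Theorem 2). Hence $2$ is the exact threshold for guarantees that are uniform in $s$. For fixed $s$, the threshold is located only within $[2-1/s,2]$.

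3) Every tensor of multilinear rank $(r,r,r)$, such as an iterate of ScalHT, can be rounded to a signal of order $(2+\varepsilon)r$ at a cost of $O(\varepsilon^{-14})$ times its distance to the Hankel tensors (Corollary 2). At order $r$, no bound with a subexponential factor exists.

**Table I. Structured approximation of Hankel and Toeplitz data.** Here $\sigma_{r+1}$ and $e_r$ are the best unstructured rank-$r$ errors in spectral and Frobenius norm.

| Result | Setting | Order | Error |
|---|---|---|---|
| [5]–[7] | infinite length, any $s$ | $r$ | $\sigma_{r+1}$ |
| [11] | finite, $s=1$, positive semidefinite Toeplitz $T$ | $\tilde O(r\log(1/\delta)/\varepsilon)$ | $(1+\varepsilon)e_r+\delta\Vert T\Vert_F$ |
| [12] | finite, $s=1$, positive semidefinite Hankel $H$ | $O(\log n\log(1/\delta))$ | $\delta\Vert H\Vert$ |
| Theorem 1 | finite, any $s$, any data | $(2+\varepsilon)r$ | $O(\varepsilon^{-13})\sigma_{r+1}$ |
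| Theorem 2 | finite, $s\ge2$, worst case | $cr$ with $c<2-1/s$ | at least $e^{\gamma r}\sigma_{r+1}$ |

### B. Related work

The Adamyan–Arov–Krein (AAK) theorem [5] states that an infinite Hankel operator has a best rank-$r$ approximation that is itself Hankel. Its matrix-valued versions [6], [7] cover several measurement vectors with no increase in order. For truncated scalar Hankel operators, Rochberg [8] proved a Nehari theorem up to a constant. AAK-type constructions for finite scalar data were studied in [9], [10]. Kapralov et al. [11], [12] proved the finite-dimensional bounds in Table I. Those bounds concern one positive semidefinite matrix, and they contain logarithms of $n$ and a term proportional to the norm of the data. The recovery theorems in [1]–[3] assume an incoherent ground truth of the prescribed order, so they do not address the converse above.

Our proofs use several classical ideas. Invariant subspaces for indefinite inner products, and the definitizing polynomials they produce, go back to Pontryagin, Iohvidov and Krein [13]. Such subspaces were applied to infinite Hankel operators in [6], [14]. The nodes in Lemma 2 are those of Szegő quadrature [15]. Polynomial factorization with norm estimates was used for truncated operators in [16]. The lower bound rests on the time-bandwidth count of [17].

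**Notations.** We write $\mathcal M_1$ for mode-1 matricization and set $H(Y)=\mathcal M_1(\mathcal H(Y))\in\mathbb C^{N\times Ns}$. Its singular values are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, padded with zeros, and $e_r(Y)^2=\sum_{j>r}\sigma_j(Y)^2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The unit circle $\mathbb T$ carries the normalized arc measure $m$. The space $\mathcal P_d$ of polynomials of degree less than $d$ carries the $L^2(m)$ norm. For a polynomial $p$, put $p^\#(z)=z^{\deg p}\,\overline{p(1/\bar z)}$. The letter $C$ and the symbols $\lesssim$, $\asymp$ refer to universal constants.

## II. Model Formulation and Algorithm

### A. Problem formulation

Let $\mathcal S_k$ be the closure of the set of signals (1). Given $Y\in\mathbb C^{s\times n}$ and $r$, we seek $X\in\mathcal S_k$, with $k$ as small as possible, for which $\|H(Y-X)\|$ is comparable to $\sigma_{r+1}(Y)$ or $\|\mathcal H(Y-X)\|_F$ is comparable to $e_r(Y)$. Whenever the resulting error bound is positive, doubling it allows $X$ to have exactly the form (1).

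The benchmark $e_r$ is at least as strong as the best Tucker approximation, because

$$e_r(Y)\le\|\mathcal H(Y)-\mathcal Z\|_F\quad\text{whenever }\operatorname{rank}\mathcal M_1(\mathcal Z)\le r.\tag{2}$$

To connect this with completion, let $\mathcal H^\dagger$ be the pseudoinverse of $\mathcal H$, so that $\Pi=\mathcal H\mathcal H^\dagger$ is the orthogonal projector onto Hankel tensors. Suppose $X_\star$ is observed on a set $\Omega$, with coordinate projector $P_\Omega$. In this notation, ScalHT minimizes

$$\frac{sn}{2|\Omega|}\|\mathcal H P_\Omega(\mathcal H^\dagger\mathcal Z-X_\star)\|_F^2+\frac12\|\mathcal Z-\Pi\mathcal Z\|_F^2\tag{3}$$

over tensors $\mathcal Z$ of multilinear rank at most $(r,r,r)$. We also ask what a small penalty term in (3) says about spectral sparsity.

### B. Algorithm: spectral rounding

Associate with $Y$ the linear map

$$\ell_Y:\mathcal P_n\to\mathbb C^s,\qquad \ell_Y(z^a)=Y(:,a).$$

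A polynomial $P$ *annihilates* $X$ if $\ell_X$ vanishes on every multiple of $P$ in $\mathcal P_n$. In that case $X\in\mathcal S_{\deg P}$, by Fact 1 in Appendix A. Algorithm 1 constructs such a polynomial.

> **Algorithm 1: Spectral rounding**
>
> **Input:** $Y$, a threshold $\sigma>\sigma_N(Y)$ that is not a singular value of $H(Y)$, and a cutoff $L_0\ge2$.
>
> 1. Compute the polynomial $p$ of Lemma 1 for $Y/\sigma$. Its degree is the number of singular values above $\sigma$.
> 2. Compute the $N-\deg p$ quadrature nodes on $\mathbb T$ for the weight $|p|^2$, as in Appendix B.
> 3. For each gap $I$ between consecutive nodes with $m(I)>L_0/N$, form the polynomial $q_I$ of Lemma 4. Let $q$ be their product.
>
> **Output:** the signal nearest to $Y$, in the chosen norm, among those annihilated by $pp^\#q$.

The factor $pp^\#$ accounts for $2r$ modes. The nodes are at least $1/N$ apart and only $r$ short of a full grid. Long gaps are therefore rare, and $q$ has small degree.

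## III. Theoretical Results

### A. Definitions

**Definition 1 (Loss parameter).** For integers $r,k\ge0$, let $\mu=1+r/(k+1)$. If $k=\lfloor\varepsilon r\rfloor$ with $0<\varepsilon\le1$, then $\mu\le2/\varepsilon$.

**Definition 2 (Local norm).** Let $R=1+1/N$. For $\zeta\in\mathbb T$, put

$$\omega_\zeta(z)=Nz-(N+3)\zeta,\qquad \|F\|_\zeta^2=N\int_{\mathbb T}\frac{|F(Rz)|^2}{|\omega_\zeta(Rz)|^4}\,dm(z).$$

This is a Hilbert norm on the Hardy space of the disc $|z|<R$. It measures the size of $F$ within distance about $1/N$ of $\zeta$.

### B. Theoretical guarantees

**Theorem 1 (Stable Kronecker theorem).** *Let $n=2N-1$. For every $s\ge1$, every $Y\in\mathbb C^{s\times n}$ and all integers $r,k\ge0$, there is $X\in\mathcal S_{2r+k}$ such that*

$$\|H(Y-X)\|\le C\mu^{13}\sigma_{r+1}(Y).$$

*Proof.* If $r\ge N$, take $X=Y$. Otherwise fix $\sigma>\sigma_{r+1}(Y)$ that is not a singular value. Since $\mathcal S_{2r+k}$ is closed, it suffices to prove the bound with each such $\sigma$ in place of $\sigma_{r+1}(Y)$. After rescaling, and decreasing $r$ if necessary, we may assume that

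$$r<N,\quad\text{exactly $r$ singular values of $H(Y)$ exceed 1, and none equals 1.}\tag{4}$$

Put $M=N-r$. Lemma 1 gives a polynomial $p$ with $\deg(pp^\#)=2r$ and a $\mathbb C^s$-valued measure $\nu$ on $\mathbb T$ such that

$$\ell_Y(pp^\#G)=\int G\,d\nu\qquad(G\in\mathcal P_{2M-1}).$$

By Lemma 2, $\mathbb T$ is partitioned into arcs $I$ with initial points $z_I$ and measures $L_I/N$, where $L_I\ge1$ and $\sum_I(L_I-1)=r$. Lemma 4 attaches to each arc a polynomial $q_I$ with $\deg q_I\lesssim\log^2(2L_I)\lesssim L_I^{1/13}$.

Set $L_0=C_1\mu^{13/12}$ with $C_1\ge2$, and let $q=\prod_{L_I>L_0}q_I$. Then

$$\deg q\lesssim L_0^{-12/13}\sum_I(L_I-1)=C_1^{-12/13}\,r/\mu.$$

Since $r/\mu<k+1$, a large universal $C_1$ ensures that $\deg q\le k$.

Let $F=pp^\#G\in\mathcal P_n$ be a multiple of $pp^\#q$. Apply the first bound of Lemma 4 when $L_I\le L_0$, and the second when $L_I>L_0$. For every $I$, this gives

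$$\Big\|\int_IG\,d\nu\Big\|\lesssim\frac{L_0^{12}}N\|F\|_{z_I}.$$

These integrals sum to $\ell_Y(F)$. Lemma 5 therefore provides $E\in\mathbb C^{s\times n}$ with $\ell_E(F)=\ell_Y(F)$ for all such $F$, and with $\|H(E)\|\lesssim L_0^{12}\lesssim\mu^{13}$. The signal $X=Y-E$ is annihilated by $pp^\#q$, so it lies in $\mathcal S_{2r+k}$. ∎

**Corollary 1 (Frobenius norm).** *In the setting of Theorem 1, there is $X\in\mathcal S_{2r+k}$ with*

$$\|\mathcal H(Y-X)\|_F\le C\mu^{14}e_r(Y).$$

*Proof.* Let $j=\lfloor k/3\rfloor$, so that $1+(r+j)/(j+1)\le3\mu$. Theorem 1 with parameters $(r+j,j)$ gives $X\in\mathcal S_{2r+3j}$ such that $E=Y-X$ satisfies

$$\|H(E)\|^2\lesssim\mu^{26}\sigma_{r+j+1}(Y)^2\le\mu^{26}e_r(Y)^2/(j+1).$$

Since $\operatorname{rank}H(X)\le2r+3j$, Weyl's inequality gives $\sigma_{i+2r+3j}(E)\le\sigma_i(Y)$. Hence

$$\|\mathcal H(E)\|_F^2\le3(r+j)\|H(E)\|^2+e_r(Y)^2\lesssim\mu^{27}e_r(Y)^2.\qquad∎$$

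**Corollary 2 (Error bound for the Hankel penalty).** *Let $\mathcal Z\in\mathbb C^{N\times N\times s}$ satisfy $\operatorname{rank}\mathcal M_1(\mathcal Z)\le r$. For each $k\ge0$ there is $X\in\mathcal S_{2r+k}$ with*

$$\|\mathcal H(X)-\mathcal Z\|_F\le C\mu^{14}\|\mathcal Z-\Pi\mathcal Z\|_F.\tag{5}$$

*The same $X$ satisfies $\|\mathcal H(X-X_\star)\|_F\lesssim\mu^{14}\|\mathcal Z-\mathcal H(X_\star)\|_F$ for every $X_\star\in\mathbb C^{s\times n}$.*

*Proof.* Apply Corollary 1 and (2) to $Y=\mathcal H^\dagger\mathcal Z$, and use the triangle inequality. For the second claim, also use $\|\mathcal Z-\Pi\mathcal Z\|_F\le\|\mathcal Z-\mathcal H(X_\star)\|_F$. ∎

Thus a Frobenius error bound for any low-rank tensor estimate transfers to a spectrally sparse estimate, whatever the sampling pattern or the noise. The next theorem shows that the increase in order is necessary.

**Theorem 2 (Exponential loss below the threshold).** *Let $s\ge2$ and $0<c<2-1/s$. There is $\gamma=\gamma(s,c)>0$ such that the following holds for all sufficiently large $r$. For some odd $n\le4sr$, there are an undamped spectrally sparse signal $Y\in\mathbb C^{s\times n}$ and a tensor $\mathcal Z$ of multilinear rank at most $(r,r,r)$ with*

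$$\|\mathcal H(Y)-\mathcal Z\|_F\le e^{-\gamma r},\qquad\|H(Y-X)\|\ge1\quad\text{for all }X\in\mathcal S_{\lfloor cr\rfloor}.$$

*With $2s-1$ measurement vectors in place of $s$, the same conclusions hold for a signal whose amplitude vectors have unit norm and whose frequencies are more than $1/n$ apart. For that signal, every such $X$ also satisfies $\|H(Y-X)\|\ge\|H(Y)\|/\sqrt{2s}$.*

*Proof.* See Appendix D. ∎

**Remark 1 (The threshold).** Given $c<2$, choose $s>1/(2-c)$. Theorem 2 then excludes, at order $cr$, every version of Theorem 1, Corollary 1 or (5) whose loss is polynomial in $n$, $s$ and $r$. For $c>2$ the loss is bounded by a constant depending only on $c$.

**Remark 2 (Rank selection).** The effect does not require a large dynamic range. With three measurement vectors and unit amplitudes, the Hankel tensor can be exponentially close to multilinear rank $(r,r,r)$, while every signal with at most $1.49r$ modes has relative spectral error at least $1/2$.

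**Remark 3 (Other liftings).** For odd $n$ and a lifting of shape $n_1\times n_2\times s$, put $\chi=\lceil N/\min\{n_1,n_2\}\rceil$. By Fact 2, Theorem 1 carries over with order $2\chi r+k$ and loss $C\sqrt\chi\,(1+\chi r/(k+1))^{13}$. We do not claim that this order is sharp.

**Remark 4 (Computation).** With the parameters used in the proofs, and a threshold at most twice the relevant singular value when that value is positive, Algorithm 1 attains the bounds above. In Frobenius norm its last step is linear least squares. Its other steps use polynomially many elementary operations and exact eigenvector computations. We make no claim about bit complexity or numerical stability.

## IV. Conclusions

For balanced Hankel tensors, approximate multilinear rank $r$ implies approximate spectral sparsity of order $(2+\varepsilon)r$, with a loss depending only on $\varepsilon$. No factor below two works for all numbers of measurement vectors. The exact threshold for fixed $s$ is not determined here, and the exponents 13 and 14 have not been optimized.

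## Appendix A: Additional Preliminaries

**Fact 1.** *If a polynomial $P$ of degree $k$ annihilates $X$, then $X\in\mathcal S_k$.*

*Proof.* For $k\ge n$, every signal lies in $\mathcal S_k$, because Vandermonde matrices with distinct nodes are invertible. For $k<n$, the recurrence given by $P$ generates $X$ from its first $k$ columns. Keep these columns and perturb $P$ to have distinct nonzero roots. The resulting signals have the form (1) and converge to $X$. ∎

Let $H_{n_1}(Y)$ be the mode-1 matricization for the lifting of shape $n_1\times n_2\times s$, where $n_1+n_2=2N$. It has rank at most $k$ on $\mathcal S_k$.

**Fact 2.** *With $\chi=\lceil N/\min\{n_1,n_2\}\rceil$,*

$$\|H_{n_1}(Y)\|\le\sqrt2\,\|H(Y)\|,\qquad\sigma_{\chi r+1}(Y)\le\sqrt\chi\,\sigma_{r+1}(H_{n_1}(Y)).$$

*Proof.* A contiguous $m_1\times m_2\times s$ block of one lifting occurs in every lifting whose first two dimensions are at least $m_1$ and $m_2$. Hence $H_{n_1}(Y)$ splits, by rows or by columns, into at most two submatrices of $H(Y)$. Likewise, $H(Y)$ splits into $\chi$ submatrices of $H_{n_1}(Y)$. Approximating each of the latter to rank $r$ gives the second bound. ∎

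**Reflection.** The identity $|1-\bar az|^2-|z-a|^2=(|a|^2-1)(|z|^2-1)$ shows that a polynomial $Q$ with all roots in $|z|\ge1$ satisfies

$$|Q|\le|Q^\#|\ \text{ on }|z|\ge1,\qquad|Q|\ge|Q^\#|\ \text{ on }|z|\le1.\tag{6}$$

**Weights.** Direct computation gives

$$2\le|\omega_\zeta(z)|\asymp N|z-\zeta|\ \text{ on }|z|=R,\qquad\int|\omega_\zeta(Rz)|^{-2}dm\le\frac1{4N}.\tag{7}$$

**Witt's theorem** [18]. Let $V$ be a finite-dimensional complex space with a nondegenerate Hermitian form. Every injective, form-preserving linear map from a subspace of $V$ into $V$ extends to an isometry of $V$.

## Appendix B: Lemmas for the Reduction to the Unit Circle

In Lemmas 1–4 we assume (4) and put $M=N-r$.

**Lemma 1 (Measure representation).** *There are a polynomial $p$ of degree $r$ with all roots in $|z|\ge1$, and a finitely supported $\mathbb C^s$-valued measure $\nu$ on $\mathbb T$, such that $\ell_Y(pp^\#G)=\int G\,d\nu$ for all $G\in\mathcal P_{2M-1}$. Moreover, for every unit vector $\xi\in\mathbb C^s$,*

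$$\int|f|^2\,d|\xi^H\nu|\le\|pf\|^2\qquad(f\in\mathcal P_M).\tag{8}$$

*Proof.* On $V=\mathcal P_N^{1+s}$, with $v=(f,g_0,\dots,g_{s-1})$, consider the Hermitian form

$$[v,v]=\|f\|^2+\sum_l\|g_l\|^2+2\operatorname{Re}\sum_l\big(\ell_Y(z^{N-1}f\bar g_l)\big)_l.$$

Here $z^{N-1}\bar g_l$ denotes the polynomial with these values on $\mathbb T$. The eigenvalues of the form are $1\pm\sigma_j(Y)$ and possibly $1$. It is therefore nondegenerate, with exactly $r$ negative eigenvalues. Multiplication by $z$ preserves the form on $\mathcal P_{N-1}^{1+s}$. By Witt's theorem, it extends to an isometry $U$ of $V$.

Any isometry of a nondegenerate form with $r$ negative eigenvalues has an invariant subspace $W$ of codimension $r$ on which the form is nonnegative. This is Pontryagin's theorem, and we recall the induction on the dimension. Take an eigenvector $v$. Its orthogonal complement $v^\perp$ for the form is invariant.

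- If $[v,v]>0$, adjoin $v$ to the subspace obtained in $v^\perp$.
- If $[v,v]<0$, use the subspace obtained in $v^\perp$.
- If $[v,v]=0$, the quotient $v^\perp/\mathbb Cv$ is nondegenerate with $r-1$ negative eigenvalues. Use the preimage of the subspace obtained there.

Let $p$ be the characteristic polynomial of $U$ on $V/W$. It has degree $r$, and $p(0)\ne0$. For $v\in\mathcal P_M^{1+s}$ we have $pv=p(U)v\in W$. Thus $v\mapsto[pv,pv]$ is positive semidefinite on $\mathcal P_M^{1+s}$.

Take the quotient by the null vectors of this form. Multiplication by $z$ induces an isometry between two subspaces of the resulting Hilbert space. Extend it to a unitary operator, with eigenvalues $w_i\in\mathbb T$. Expanding $v=(f,g)$ in an orthonormal eigenbasis gives

$$[pv,pv]=\sum_i|\alpha_if(w_i)+\beta_i^Hg(w_i)|^2$$

for some $\alpha_i\in\mathbb C$ and $\beta_i\in\mathbb C^s$. The choices $v=(f,0)$ and $v=(0,f\xi)$ yield

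$$\sum_i|\alpha_i|^2|f(w_i)|^2=\sum_i|\xi^H\beta_i|^2|f(w_i)|^2=\|pf\|^2.\tag{9}$$

Comparing cross terms gives, for scalar $f,h\in\mathcal P_M$,

$$\ell_Y(pp^\#z^{M-1}f\bar h)=\sum_i\alpha_i\beta_i\,f(w_i)\overline{h(w_i)}.$$

The polynomials $z^{M-1}f\bar h$ span $\mathcal P_{2M-1}$. So the representation holds with $\nu=\sum_iw_i^{1-M}\alpha_i\beta_i\delta_{w_i}$, and (8) follows from (9) by Cauchy–Schwarz.

Finally, replace each factor $z-a$ of $p$ with $0<|a|<1$ by $1-\bar az$. This changes neither $pp^\#$ nor $|p|$ on $\mathbb T$. ∎

Give $\mathcal P_M$ the Hilbert norm $\|f\|_p=\|pf\|$, and extend multiplication by $z$ from $\mathcal P_{M-1}$ to a unitary operator on $\mathcal P_M$. This operator is multiplication by $z$ modulo a monic polynomial $\Psi$ of degree $M$. Since it is unitary, $\Psi$ has distinct roots $z_j\in\mathbb T$, which we call the *nodes*. Its eigenvectors

$$u_j(z)=\gamma_j\frac{\Psi(z)}{z-z_j},\qquad\gamma_j>0,$$

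can be normalized to form an orthonormal basis. With $K(z)=\sum_j|u_j(z)|^2>0$, we have

$$|f(z)|^2\le K(z)\|f\|_p^2\qquad(f\in\mathcal P_M,\ z\in\mathbb C).\tag{10}$$

The nodes cut $\mathbb T$ into $M$ half-open arcs, called *gaps*. For a gap $I$, let $z_I$ be its initial node and put $L_I=Nm(I)$. Let $3I$ be the concentric closed arc of triple length, or $\mathbb T$ if $m(I)\ge1/3$.

**Lemma 2 (Gaps).** *Every gap has $L_I\ge1$, and $\sum_I(L_I-1)=r$. For every gap there is $\zeta\in3I$ with*

$$|p(\zeta)|^2K(\zeta)\ge N/(9L_I).\tag{11}$$

*Proof.* The sum equals $N-M=r$. If $M=1$, then $L_I=N$ and $\int|p|^2K\,dm=1$, so the other claims hold.

Otherwise, let $z_i=e^{\imath\alpha}$ and $z_j=e^{\imath\beta}$ be the endpoints of $I$, labeled so that $\gamma_i\le\gamma_j$. For $z=e^{\imath\theta}$,

$$(z-z_i)\overline{(z-z_j)}=4e^{\imath(\alpha-\beta)/2}\sin\tfrac{\theta-\alpha}2\sin\tfrac{\theta-\beta}2.$$

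Hence a unimodular multiple $T$ of $|p|^2u_i\bar u_j$ is real, nonpositive on $I$ and nonnegative elsewhere. It is a nonzero trigonometric polynomial of degree at most $N-1$, and its mean is zero by orthogonality.

If $L_I<1$, some rotation of the $N$th roots of unity avoids both $I$ and the zeros of $T$. The average of $T$ on this grid is positive. But this average equals the mean of $T$, a contradiction.

Since $T$ has mean zero,

$$\int_{\mathbb T\setminus I}|T|\,dm=\int_I|T|\,dm\le\int_I|p|^2K\,dm.$$

Outside $3I$ we have $|z-z_j|\le2|z-z_i|$. There $|u_i|\le2|u_j|$, and so $|pu_i|^2\le2|T|$. Consequently,

$$1=\int|pu_i|^2dm\le3\int_{3I}|p|^2K\,dm.$$

As $m(3I)\le3L_I/N$, this proves (11). ∎

## Appendix C: Lemmas for the Local Estimates

The measure $\nu$ may be very large where $K$ is small. The next lemma shows that the test polynomials are correspondingly small there.

**Lemma 3 (Pointwise bound).** *Let $I$ be a gap and $L=L_I$. If $G\in\mathcal P_{2M-1}$, $F=pp^\#G$, and $z\in\mathbb C$ satisfies $\operatorname{dist}(z,I)\le L/N$, then*

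$$|G(z)|\lesssim L^{11}K(z)\,\|F\|_{z_I}/N.$$

*Proof.* Take $\zeta$ from Lemma 2 and write $\omega=\omega_\zeta$. Since $|\omega_{z_I}-\omega|\lesssim L$, (7) gives $\|F\|_\zeta\lesssim L^2\|F\|_{z_I}$. It therefore suffices to prove

$$|G(z)|\lesssim L^9K(z)\|F\|_\zeta/N\quad\text{when }N|z-\zeta|\lesssim L.\tag{12}$$

*a) Symmetrization.* Let $G^*(z)=z^{2M-2}\overline{G(1/\bar z)}$ and $F^*=pp^\#G^*$. For $z\in\mathbb T$,

$$|F^*(Rz)|\le e^2|F(z/R)|,\qquad|\omega(z/R)|\le2|\omega(Rz)|.$$

The function $F/\omega^2$ is analytic on $|z|\le R$, so its $L^2$ means increase with the radius. Thus $\|F^*\|_\zeta\lesssim\|F\|_\zeta$.

By treating $(G+G^*)/2$ and $(G-G^*)/(2\imath)$ separately, we may assume $G=G^*$. By continuity, we may also assume $\deg G=2M-2$. Each $u_j$ has $M-1$ roots on $\mathbb T$, so $|G|/K$ is invariant under $z\mapsto1/\bar z$. This reflection moves exterior points closer to $\zeta$. It therefore suffices to prove (12) for $|z|\le1$.

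*b) Factorization.* The roots of $G$ off $\mathbb T$ occur in reflected pairs. Pair up repeated roots on $\mathbb T$ as well. An even number of distinct roots on $\mathbb T$ remain. Assign them alternately, in circular order, to monic polynomials $A$ and $B$. Then

$$G=c\,QQ^\#AB,\qquad\deg(QA)=\deg(QB)=M-1,$$

where $c$ is a constant and all roots of $Q$ lie in $|z|\ge1$.

Suppose $h=A/B$ is nonconstant. A unimodular multiple of $h(e^{\imath\theta})$ is a real function of $\theta$ with exactly one simple zero between consecutive poles. Its residues therefore have the same sign. By partial fractions, a constant multiple of $h$ equals

$$\imath c_0+\sum_{B(w)=0}c_w\frac{z+w}{z-w},\qquad c_0\in\mathbb R,\quad c_w>0.$$

This function has positive real part on $|z|>1$, including at infinity. The hyperbolic distance between points $x,y$ of the right half-plane is at least $\big|\log|x/y|\big|$. The Schwarz–Pick lemma thus gives, on $|z|=R$,

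$$\left|\frac{h(z)}{h(R\zeta)}\right|^{\pm1}\le\frac{4|1-R\bar\zeta z|^2}{(R^2-1)^2}\lesssim|\omega(z)|^2.$$

This also holds when $h$ is constant.

Set $f=c_1QA$ and $g=c_2QB$, where $|c_1c_2|=|c|$ and $|c_1A(R\zeta)|=|c_2B(R\zeta)|$. Applying (6) to $Q$ and $p$ gives

$$|G|\le|fg|\ \text{ on }|z|\le1,\qquad|pf|^2+|pg|^2\lesssim|\omega|^2|F|\ \text{ on }|z|=R.\tag{13}$$

For $v\in\mathcal P_M$ and $0\le a\le3$, let $\mathcal N_a(v)$ be the $L^2(m)$ norm of $(pv/\omega^a)(Rz)$. Then $\mathcal N_a(v)\le\mathcal N_0(v)\asymp\|v\|_p$. By (13), Cauchy–Schwarz and (7),

$$\mathcal N_3(f)^2+\mathcal N_3(g)^2\lesssim\int\frac{|F(Rz)|}{|\omega(Rz)|^4}\,dm\lesssim\frac{\|F\|_\zeta}N.\tag{14}$$

*c) Removing the weight.* Let $\phi=\sum_j\overline{u_j(\zeta)}u_j/K(\zeta)$, so that $\phi(\zeta)=1$ and $\|\phi\|_p^2=1/K(\zeta)$. Every $v\in\mathcal P_M$ can be written as

$$v=v(\zeta)\phi+N(z-\zeta)\tilde v,\qquad\tilde v\in\mathcal P_M.$$

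Let $a\in\{1,2,3\}$. Point evaluation of $pv/\omega^a$ in the Hardy space of $|z|<R$, together with $|\omega(\zeta)|=3$, gives $|p(\zeta)v(\zeta)|^2\lesssim N\mathcal N_a(v)^2$. By (11) and then (7),

$$\|v(\zeta)\phi\|_p\lesssim\sqrt L\,\mathcal N_a(v),\qquad\mathcal N_{a-1}(\tilde v)\lesssim\sqrt L\,\mathcal N_a(v).$$

Starting from $v=f$, apply this with $a=3,2,1$. The result is

$$f=\sum_{i=0}^3\big(N(z-\zeta)\big)^if_i,\qquad f_i\in\mathcal P_M,\quad\|f_i\|_p\lesssim L^{3/2}\mathcal N_3(f).$$

For $N|z-\zeta|\lesssim L$, (10) now gives $|f(z)|^2\lesssim L^9K(z)\mathcal N_3(f)^2$. The same holds for $g$. Combining these bounds with (13) and (14) proves (12). ∎

**Lemma 4 (Contribution of one gap).** *For each gap $I$, with $L=L_I$, there is a nonzero polynomial $q_I$ with $\deg q_I\lesssim\log^2(2L)$ such that, for all $G\in\mathcal P_{2M-1}$ and $F=pp^\#G$,*

$$\Big\|\int_IG\,d\nu\Big\|\lesssim\frac{L^{12}}N\|F\|_{z_I},\qquad\text{and}\qquad\Big\|\int_IG\,d\nu\Big\|\lesssim\frac1N\|F\|_{z_I}\ \text{ if }q_I\mid G.$$

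*Proof.* *a) Covering.* Cover $I$ by closed discs $D(c,\varrho)$ centered in $\bar I$. At the endpoints take $\varrho=1/(4N)$. At other centers, take $\varrho$ to be one tenth of the distance to the nodes. Each dyadic range of this distance between $1/(4N)$ and $\pi L/N$ needs $O(1)$ discs, so $O(\log(2L))$ discs suffice.

By Lemma 2, distinct nodes are at distance at least $4/N$. Each disc therefore satisfies $2\varrho\le L/N$, and every node other than $c$ is at distance at least $10\varrho$ from $c$.

Fix one disc $D=D(c,\varrho)$, and let $z_j$ be a node nearest to $c$. Put

$$S=\sum_{i\ne j}\frac{\gamma_i^2}{\gamma_j^2|c-z_i|^2}.$$

On $D(c,2\varrho)$, the polynomial $u_j$ has no zeros, and $|z-z_i|\asymp|c-z_i|$ for $i\ne j$. Hence

$$K(z)\asymp|u_j(z)|^2\big(1+S|z-z_j|^2\big)\quad\text{on }D(c,2\varrho).\tag{15}$$

*b) Mass of a disc.* We claim that, for every unit vector $\xi$,

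$$\int_{D\cap\mathbb T}K\,d|\xi^H\nu|\lesssim1.\tag{16}$$

For $M=1$ this is (8). Otherwise, let

$$f=\sum_{i\ne j}\frac{\gamma_i\,u_i}{\gamma_j\overline{(c-z_i)}}=u_j\cdot(z-z_j)\sum_{i\ne j}\frac{\gamma_i^2}{\gamma_j^2|c-z_i|^2}\,\frac{c-z_i}{z-z_i}.$$

Then $\|f\|_p^2=S$. On $D$, each ratio $(c-z_i)/(z-z_i)$ has real part at least $1/2$, so $|f|\ge\frac12S|u_j||z-z_j|$. By (15), $K\lesssim|u_j|^2+|f|^2/S$ on $D$. Applying (8) to $u_j$ and $f$ proves (16).

*c) Effect of a zero.* Put $\Lambda=L^{11}\|F\|_{z_I}/N$. By Lemma 3, $|G|\lesssim\Lambda K$ on $D(c,2\varrho)$. Suppose that $G$ vanishes to order $t\ge2$ at $c$, and put $\delta=|c-z_j|+2\varrho$. The Schwarz lemma for $G/u_j^2$ on $D(c,2\varrho)$, together with (15), gives

$$\left|\frac{G(z)}{u_j(z)^2}\right|\lesssim\Lambda\left(\frac{|z-c|}{2\varrho}\right)^t(1+S\delta^2).$$

For $z\in D$ we have $\delta|z-c|/(2\varrho)\le|z-z_j|$. This is an equality if $c=z_j$, and otherwise it follows from $|c-z_j|\ge10\varrho$. Using (15) again,

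$$|G|\lesssim2^{-t}\Lambda K\quad\text{on }D.\tag{17}$$

*d) Summation.* Integrate $|G|\lesssim\Lambda K$ using (16), sum over the discs, and take the supremum over $\xi$. This gives $\|\int_IG\,d\nu\|\lesssim\Lambda\log(2L)$, which implies the first bound.

Finally, let $t=\lceil12\log_2(2L)\rceil$ and $q_I=\prod_c(z-c)^t$, where $c$ runs over the centers. If $q_I\mid G$, then (17) gains a factor $2^{-t}$, and the second bound follows. ∎

**Lemma 5 (Gluing).** *Let $\mathcal J$ be a subspace of $\mathcal P_n$, and let the points $\zeta_j\in\mathbb T$ be separated by arcs of measure at least $1/N$. Suppose linear maps $\ell_j:\mathcal J\to\mathbb C^s$ satisfy $\|\ell_j(F)\|\le B\|F\|_{\zeta_j}/N$. Then there is $E\in\mathbb C^{s\times n}$ with $\ell_E=\sum_j\ell_j$ on $\mathcal J$ and $\|H(E)\|\lesssim B$.*

*Proof.* Extend $\ell_j$ to the Hardy space of $|z|<R$ by composing it with the projection onto $\mathcal J$ that is orthogonal for $\|\cdot\|_{\zeta_j}$. The bound is unchanged.

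Write $\omega_j=\omega_{\zeta_j}$, and let $\mathbb E_w$ denote the average over the circle $|w|=R'=1+2/N$. For a polynomial $F$, Cauchy's formula applied to $F/\omega_j^2$ gives

$$F=\mathbb E_w\frac{F(w)}{\omega_j(w)^2}\,k_{j,w},\qquad k_{j,w}(z)=\frac{w\,\omega_j(z)^2}{w-z}.$$

Moreover, $\|k_{j,w}\|_{\zeta_j}^2=N/(1-R^2/R'^2)\lesssim N^2$. It follows that

$$\sum_j\ell_j(F)=\mathbb E_wF(w)\psi(w),\qquad\psi(w)=\sum_j\frac{\ell_j(k_{j,w})}{\omega_j(w)^2}.$$

By the separation of the points,

$$\|\psi(w)\|\lesssim B\sum_j\frac1{1+N^2|w/R'-\zeta_j|^2}\lesssim B.$$

Define $E(:,a)=\mathbb E_ww^a\psi(w)$ for $0\le a<n$. Identify $f\in\mathcal P_N$ and $g\in\mathcal P_N^s$ with their coefficient vectors. Then

$$|f^TH(E)g|=|\mathbb E_wf(w)\,g(w)^T\psi(w)|\lesssim BR'^{\,2N}\|f\|\|g\|\lesssim B\|f\|\|g\|.\qquad∎$$

## Appendix D: Proof of Theorem 2

In this appendix, implicit constants may depend on $s$ and $c$. Choose $0<\eta\le1$ with $c(1+2\eta)<2-1/s$, and set

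$$h=\Big\lfloor\frac r{2s(1+2\eta)}\Big\rfloor,\qquad b=2s-1,\qquad d=4sh,\qquad N=sd.$$

Then $n\le4sr$, and $2bh>cr$ for large $r$. Use the $2bh$ modes

$$\lambda_j=e^{2\pi\imath j/(bd)},\qquad-bh\le j<bh.$$

They satisfy $|\arg\lambda_j|\le\theta:=\pi/(2s)$. Divide them into $b$ classes according to $j\bmod b$. Row $0$ of $Y$ contains the modes of classes $0,\dots,s-1$, all with an amplitude $A$ chosen below. For $1\le l<s$, row $l$ contains the modes of class $s-1+l$, with amplitude one.

*a) The signal is far from low order.* The lifting of shape $bd\times d\times s$ factors as $H_{bd}(Y)=VW$. The columns $a_{bd}(\lambda_j)$ of $V$ are orthogonal, with norm $\sqrt{bd}$.

After the modes are ordered by the row of $Y$ containing them, $W$ is block diagonal. For $l\ge1$, its block has orthogonal rows $a_d(\lambda_j)^T$ of norm $\sqrt d$. Its block for $l=0$ is $A$ times a $2sh\times d$ Vandermonde matrix of full row rank. Choose $A$ so that this block has smallest singular value at least $\sqrt d$.

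Then $H_{bd}(Y)$ has $2bh$ singular values of size at least $d\sqrt b$. For $X\in\mathcal S_{\lfloor cr\rfloor}$, the matrix $H_{bd}(X)$ has rank less than $2bh$. By Fact 2,

$$\|H(Y-X)\|\ge\|H_{bd}(Y-X)\|/\sqrt2\ge d\sqrt{b/2}\ge1.\tag{18}$$

*b) The tensor is close to low rank.* The polynomial

$$\Phi(z)=\prod_{i=0}^{s-1}\big(z^d-e^{2\pi\imath i/b}\big)$$

has $N$ simple roots $w\in\mathbb T$, which include all the modes of row $0$. Also, $|\Phi(z)/\Phi'(w)|=O(1)$ for $z\in\mathbb T$. For any other mode $\lambda$, Lagrange interpolation gives

$$a_N(\lambda)=\sum_w\frac{\Phi(\lambda)}{\Phi'(w)(\lambda-w)}\,a_N(w).\tag{19}$$

Call a root *near* if $|\arg w|<(1+\eta)\theta$, and *far* otherwise. There are at most $2sh(1+\eta)+s$ near roots. For far roots, $|\lambda-w|^{-1}=O(1)$ and

$$\Big|\frac{\lambda-1}{w-1}\Big|\le\rho:=\frac{\sin(\theta/2)}{\sin((1+\eta)\theta/2)}<1.$$

With $t=\lceil\eta h\rceil$, the geometric series therefore gives

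$$\frac1{\lambda-w}=-\sum_{i=0}^{t-1}\frac{(\lambda-1)^i}{(w-1)^{i+1}}+O(\rho^t).\tag{20}$$

Let $\mathcal U$ be spanned by the vectors $a_N(w)$ for near $w$, together with the $t$ vectors

$$\sum_{w\text{ far}}\frac{a_N(w)}{\Phi'(w)(w-1)^{i+1}},\qquad0\le i<t.$$

For large $r$, $\dim\mathcal U\le2sh(1+2\eta)\le r$. This space contains $a_N(\lambda_j)$ for every mode of row $0$. By (19) and (20), every other $a_N(\lambda_j)$ lies within $O(N^{3/2}\rho^t)$ of it.

Obtain $\mathcal Z$ by projecting $\mathcal H(Y)$ orthogonally onto $\mathcal U$ along its first two dimensions. Its multilinear rank is at most $(r,r,s)$. The slice for row $0$ is unchanged, so the error does not involve $A$. Each of the at most $N$ remaining modes contributes $O(N^2\rho^t)$. Hence, for some $\gamma>0$ and all large $r$,

$$\|\mathcal H(Y)-\mathcal Z\|_F=O(N^3\rho^t)\le e^{-\gamma r}.$$

*c) Unit amplitudes.* With $b=2s-1$ measurement vectors, give each class its own row and amplitude one. The frequencies are spaced by $1/(bd)>1/n$. Part b) applies with the same space $\mathcal U$. All $2bh$ nonzero singular values of $H_{bd}(Y)$ now equal $d\sqrt b$, so (18) still holds. Fact 2, with $r=0$ and $\chi=s$, gives $\|H(Y)\|\le d\sqrt{sb}$. Together with (18), this yields $\|H(Y-X)\|\ge\|H(Y)\|/\sqrt{2s}$. ∎
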